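# A Sharp Clipping Threshold for Distributed Second-Order Multi-Agent Optimization over Unbalanced Networks with Arbitrary Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the switch by which agents on an unbalanced network discard private gradients longer than a growing threshold. Known results for this switch require every private objective function to have a nonempty bounded set of minimizers. We ask how much of a long gradient must be kept when only the team objective function is known to have a minimizer. Let the switch shorten a long gradient to length $\rho_k$, and let $S_k$ be the sum of the first $k$ stepsizes. In dimension at least two, it is proved that the agents solve every convex problem if and only if $\limsup\rho_k/S_k>0$. No smoothness, growth or coercivity assumption is needed, and below this threshold one linear function and one smooth strongly convex function drive all agents to infinity. Lower thresholds are obtained for objectives that are bounded below or have Lipschitz gradients.

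## 1. Introduction

In distributed optimization, a group of agents minimizes a sum of private objective functions by exchanging information with neighbors. The distributed subgradient algorithm was analyzed for balanced networks in [2]. It was extended to unbalanced networks by push-sum in [3], and by the surplus consensus scheme of [4] in [5]. These analyses assume bounded subgradients. To remove that assumption, a switch was introduced in [6]: an agent discards its gradient whenever the norm exceeds a slowly growing threshold. In [1], this switch was combined with surplus consensus for second-order agents. Both [1] and [6] require each private objective function to have a nonempty bounded set of minimizers. This excludes linear costs, logistic losses on locally separable data, and underdetermined least squares.

A single agent needs no such assumption, because the normalized subgradient method converges for every finite convex function that has a minimizer [7, 8]. With several agents, rescaling the private gradients separately changes the direction of their sum, and clipping at a constant level creates a bias [9, 10]. Existing remedies add either communication or assumptions. A common normalization is computed by an inner max-consensus loop in [11], and truncation counters are exchanged in [12]. Clipped gradient tracking is analyzed under generalized smoothness in [13], and under known local smoothness constants in [14]. A tamed subgradient method is analyzed in [15] for strongly convex private objectives of polynomial growth. Several of these works also treat noise, nonconvexity or rates, which are not considered here.

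One might expect any threshold tending to infinity to remove the bias, since the switch is eventually inactive on each bounded set. However, the agents can run away faster than the inactive region grows. This paper determines when that happens. We keep the algorithm of [1], but replace a gradient longer than $\tau_k$ by the vector of length $\rho_k\le\tau_k$ in the same direction. Thus $\rho_k=0$ is discarding and $\rho_k=\tau_k$ is clipping. There are three contributions.

First, in contrast to [1, 6, 13, 14, 15], nothing is assumed about the private objective functions except convexity. If the team problem has a solution and $\limsup\rho_k/S_k>0$, then all agents converge to one solution (Theorem 1). Unlike in [11, 12], no extra messages are sent.

Second, this condition is necessary on every network, in every dimension at least two (Theorem 3). For stepsizes $(k+1)^{-a}$ with $1/2<a\le1$ and clipping levels $(k+1)^b$ with $b>0$, the exact range is $1-a\le b\le a$ (Corollary 1). We know of no earlier necessary and sufficient condition of this kind.

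Third, the cost of discarding is identified. Objectives that are bounded below are all handled exactly when $\rho_k\not\equiv0$. For Lipschitz gradients, discarding works exactly when $\tau_k/S_k$ is unbounded, whereas the critical clipping level has order $\sqrt{S_k}$ (Theorems 1, 2 and 4).

## 2. Preliminaries and Problem Statement

Consider a digraph on $n\ge2$ nodes with weights $a_{ij}\ge0$, where $a_{ii}=0$ and $a_{ij}>0$ means that agent $i$ hears agent $j$. Its Laplacian is $L=\mathrm{diag}(\sum_ja_{ij})-[a_{ij}]$. Let $B=[b_{ij}]$ be a column stochastic matrix whose entries are positive exactly when $i=j$ or $a_{ij}>0$. All norms are Euclidean.

The agents have positions $r_i$, velocities $q_i$ and inputs $u_i$ in $\mathbf R^s$, and obey
$$r_i(k+1)=r_i(k)+Tq_i(k),\qquad q_i(k+1)=q_i(k)+Tu_i(k).\tag{1}$$
Agent $i$ knows a convex function $f_i:\mathbf R^s\to\mathbf R$, which need not be differentiable. The team problem is
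$$\min_{x\in\mathbf R^s}f(x)=\sum_{i=1}^nf_i(x).\tag{2}$$
Its solution set $X$ is always assumed nonempty, and it may be unbounded.

An algorithm *solves* (2) if, for every initial state and every choice of subgradients, all positions converge to a common point of $X$ and all velocities converge to zero. Standard facts on convex functions and subdifferentials can be found in [16].

## 3. Algorithm Design

Put $x_i=r_i+q_i$. With surplus variables $y_i\in\mathbf R^s$, the algorithm is
$$\begin{aligned}
u_i(k)&=-q_i(k)+\sum_ja_{ij}[x_j(k)-x_i(k)]+\epsilon y_i(k),\\
y_i(k+1)&=\sum_jb_{ij}y_j(k)-T\sum_ja_{ij}[x_j(k)-x_i(k)]-\epsilon Ty_i(k)-\alpha_kTd_i(k),\\
w_i(k)&=x_i(k)+\sum_jb_{ij}y_j(k),\qquad g_i(k)\in\partial f_i(w_i(k)),\\
d_i(k)&=\begin{cases}g_i(k),&\|g_i(k)\|\le\tau_k,\\ \rho_k\,g_i(k)/\|g_i(k)\|,&\|g_i(k)\|>\tau_k.\end{cases}
\end{aligned}\tag{3}$$
In the second case we say that agent $i$ *switches*. The algorithm of [1] is the case $\tau_k=\alpha_k^{-1/4}$, $\rho_k=0$.

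Let $Z$ stack $x_1,\dots,x_n,y_1,\dots,y_n$, and let $d$ stack $0,\dots,0,d_1,\dots,d_n$. Omitting Kronecker products with $I_s$, the closed loop is
$$\begin{aligned}r_i(k+1)&=(1-T)r_i(k)+Tx_i(k),\\ Z(k+1)&=MZ(k)-\alpha_kTd(k),\end{aligned}\qquad M=\begin{bmatrix}I-TL&\epsilon TI\\TL&B-\epsilon TI\end{bmatrix}.\tag{4}$$

**Assumption 1.** We have $0<T<2$. There are $\Gamma>0$ and $0<\gamma<1$ such that $\|M^k-\Pi\|\le\Gamma\gamma^k$ for all $k\ge0$, where $\Pi=\frac1n\begin{bmatrix}\mathbf 1\mathbf 1^{\top}&\mathbf 1\mathbf 1^{\top}\\0&0\end{bmatrix}$.

**Remark 1.** By [4, 5], this bound holds if the digraph is strongly connected, $T\sum_ja_{ij}<1$ for all $i$, and $\epsilon>0$ is small enough. Balance is not required.

**Assumption 2.** The stepsizes $\alpha_k>0$ are nonincreasing, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. We write $S_k=\sum_{j=0}^{k-1}\alpha_j$.

**Assumption 3.** The sequences $\tau_k>0$ and $\rho_k\in[0,\tau_k]$ are nondecreasing, $\tau_k\to\infty$, and $H=\sup_k\alpha_k\tau_k<\infty$.

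**Remark 2.** The condition $H<\infty$ says that the switch keeps the steps bounded. Since $\alpha_kS_k\le\sum_j\alpha_j^2$, it is satisfied by both $\rho_k=\tau_k=1+S_k$ and $\rho_k=\tau_k=1/\alpha_k$. Both choices have $\liminf\rho_k/S_k>0$.

Assumptions 1–3 are in force throughout, except that Corollary 1 also covers $H=\infty$. Define
$$\kappa=\frac Tn,\qquad \bar z(k)=\frac1n\sum_i[x_i(k)+y_i(k)],\qquad\delta_k=\sum_i\|d_i(k)\|.$$
Let $e_k$ be the largest of $\|x_i(k)-\bar z(k)\|$, $\|y_i(k)\|$, $\|w_i(k)-\bar z(k)\|$ and $\|w_i(k)-\bar z(k+1)\|$ over all $i$.

**Lemma 1.** There are constants $C_0$ and $\Delta$, independent of the objective functions and uniform over bounded sets of initial states, such that
$$\bar z(k+1)=\bar z(k)-\kappa\alpha_k\sum_id_i(k),\qquad\|\bar z(k+1)-\bar z(k)\|\le TH,\tag{5}$$
$$e_k\le C_0\Big(\gamma^k+\sum_{j=0}^k\gamma^{k-j}\alpha_j\delta_j\Big)\le\Delta,\tag{6}$$
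$$(1-\gamma)\sum_{k=l}^m\alpha_ke_k\le\Delta\alpha_l+C_0\sum_{j=l}^m\alpha_j^2\delta_j\qquad(m\ge l).\tag{7}$$
Moreover, $r_i(k)-\bar z(k)$ is bounded, and it tends to zero if $e_k\to0$.

**Proof.** The columns of $M$ sum to one. This gives (5) and $\Pi M=\Pi$, so
$$Z(k)-\Pi Z(k)=(M^k-\Pi)Z(0)-T\sum_{j<k}\alpha_j(M^{k-1-j}-\Pi)d(j).$$
The blocks of the left side are $x_i(k)-\bar z(k)$ and $y_i(k)$. Assumption 1 and (5) now give the first inequality in (6). The second holds with $\Delta=C_0(1+nH/(1-\gamma))$.

For $k\ge l$, it follows that $e_k\le\Delta\gamma^{k-l}+C_0\sum_{j=l}^k\gamma^{k-j}\alpha_j\delta_j$. Multiplying by $\alpha_k$, using that the stepsizes are nonincreasing, and summing gives (7). Finally, (4) gives
$$\|r_i(k+1)-\bar z(k+1)\|\le|1-T|\,\|r_i(k)-\bar z(k)\|+(T+2)e_k,$$
and $|1-T|<1$. ∎

## 4. Convergence Analysis

We will show that the average $\bar z$ moves away from a solution at most linearly in $S_k$. We then show that it is trapped once it falls inside a certain growing ball.

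Fix an initial state and $x^*\in X$. By the sum rule there are $c_i\in\partial f_i(x^*)$ with $\sum_ic_i=0$. Put $c=\sum_i\|c_i\|$. For $t>0$ define
$$\omega(t)=\min\Big\{t,\ \inf\frac{\langle g-c_i,z-x^*\rangle}{\|g\|}\Big\},$$
where the infimum is over all $i,w,z,g$ with $\|z-w\|\le\Delta$, $g\in\partial f_i(w)$ and $\|g\|>t$. Define $\omega_0$ in the same way with each $c_i$ replaced by $0$. Both functions are nondecreasing. The next lemma is a form of the classical fact that the conjugate of a finite convex function grows superlinearly [16].

**Lemma 2.** We have $\omega(t)\to\infty$ as $t\to\infty$. If all $f_i$ are bounded below, then also $\omega_0(t)\to\infty$. If all $f_i$ have Lipschitz gradients, then $\liminf_{t\to\infty}\omega(t)/t>0$.

**Proof.** The function $h=f_i-\langle c_i,\cdot\rangle$ is bounded below, and $v=g-c_i\in\partial h(w)$. Let $R>\Delta$ and $m_R=\max_{\|x-x^*\|\le R}h(x)-\inf h$. On this ball, $\langle v,x-w\rangle\le m_R$. Maximizing over $x$ gives
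$$\langle v,z-x^*\rangle\ge(R-\Delta)\|v\|-m_R.$$
Hence $\liminf\omega(t)\ge R-\Delta$ for every $R$. The same argument with $h=f_i$ treats $\omega_0$. If $\nabla f_i$ is $\Lambda$-Lipschitz, then $\langle v,w-x^*\rangle\ge\|v\|^2/\Lambda$ by [17, Theorem 2.1.5], which gives the last claim. ∎

Put
$$p_k=\bar z(k)-x^*,\qquad V(k)=\|p_k\|^2,\qquad R_k=\frac{(1+\rho_k)\,\omega(\tau_k)}{4(1+c)}.$$

**Lemma 3.** There is $k_0$ such that the following hold.

(a) $\|p_k\|=O(S_k)$.

(b) If $\|p_l\|+1+TH<R_l$ for some $l\ge k_0$, then $\bar z$ is bounded.

(c) If all $f_i$ are bounded below and $\rho_k\not\equiv0$, then $\bar z$ is bounded.

**Proof.** Fix $D>c$ with $\omega(D)\ge1$, and in case (c) also $\omega_0(D)\ge1$. Consider only times with $\tau_k\ge D$, and suppress the argument $k$. Let
$$I_k=\{i:\|g_i\|>D\},\qquad J_k=\{i:\|g_i\|>\tau_k\}\subset I_k,\qquad\delta_k'=\sum_{i\in I_k}\|d_i\|.$$
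Write $d_i=\lambda_ig_i$, where $0\le\lambda_i\le1$ and $\lambda_i=1$ for $i\notin J_k$. Since $V(k+1)-V(k)\le2\langle p_{k+1},p_{k+1}-p_k\rangle$ and $\sum c_i=0$,
$$\begin{aligned}V(k+1)-V(k)&\le-2\kappa\alpha_k\sum_i\langle d_i,p_{k+1}\rangle\\&=-2\kappa\alpha_k\Big[\sum_i\lambda_i\langle g_i-c_i,p_{k+1}\rangle-\sum_{i\in J_k}(1-\lambda_i)\langle c_i,p_{k+1}\rangle\Big].\end{aligned}\tag{8}$$

We bound the terms of the first sum in the bracket. For $i\notin I_k$, monotonicity gives $\langle g_i-c_i,w_i-x^*\rangle\ge0$, so the term is at least $-2De_k$. For $i\in I_k$ it is at least $\|d_i\|$. For $i\in J_k$ it is also at least $\rho_k\omega(\tau_k)$. Therefore the bracket is at least $\frac12\delta_k'-2nDe_k+E_k$, where
$$E_k=\begin{cases}0,&J_k=\emptyset,\\ \frac12\rho_k\omega(\tau_k)-c\|p_{k+1}\|,&J_k\ne\emptyset.\end{cases}$$

Suppose $J_k\ne\emptyset$ and $\|p_{k+1}\|<R_k$. For $i\in J_k$ we have $\|g_i-c_i\|\le2\|g_i\|$, so the definition of $\omega$ gives $\omega(\tau_k)\le2\|p_{k+1}\|<2R_k$. This forces $\rho_k>1$. Then $cR_k\le\frac12\rho_k\omega(\tau_k)$, and so $E_k\ge0$.

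With $\beta_k=\kappa\alpha_k(4nDe_k-\delta_k')$, we have shown that
$$V(k+1)\le V(k)+\beta_k+2\kappa c\,\alpha_k\|p_{k+1}\|,\tag{9}$$
and that the last term can be omitted if $J_k=\emptyset$ or $\|p_{k+1}\|<R_k$.

Next, the disagreement caused by long gradients is absorbed by the descent they produce. Indeed, (7) and $\delta_j\le nD+\delta_j'$ give
$$\sum_{k=l}^m\beta_k\le\frac{4TD}{1-\gamma}\Big(\Delta\alpha_l+C_0nD\sum_{j\ge l}\alpha_j^2\Big)+\kappa\Big(\frac{4nDC_0\alpha_l}{1-\gamma}-1\Big)\sum_{j=l}^m\alpha_j\delta_j'.$$
Hence there is $k_0$, with $\tau_{k_0}\ge D$, such that
$$\sum_{k=l}^m\beta_k\le1\qquad(m\ge l\ge k_0).\tag{10}$$

(a) Let $N_m=\max_{k_0\le k\le m}\|p_k\|$. Summing (9) gives $N_m^2\le V(k_0)+1+2\kappa cS_mN_m$. Thus $N_m\le\sqrt{V(k_0)+1}+2\kappa cS_m$.

(b) Suppose $V(k)\le V(l)+1$ for $l\le k\le m$. For these $k$, (5) gives
$$\|p_{k+1}\|\le\|p_l\|+1+TH<R_l\le R_k.$$
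So (9) holds without its last term, and (10) gives $V(m+1)\le V(l)+1$. The claim follows by induction.

(c) For $i\notin I_k$ we have $\langle d_i,p_{k+1}\rangle\ge\inf f_i-f_i(x^*)-D\Delta$. Use $\omega_0$ for the other agents. If $J_k\ne\emptyset$, we obtain, with a constant $C$,
$$\sum_i\langle d_i,p_{k+1}\rangle\ge\tfrac12\delta_k'+\tfrac12\rho_k\omega_0(\tau_k)-C.$$
This is at least $\frac12\delta_k'$ for large $k$. Thus (9) eventually holds without its last term at every step, and (10) applies. ∎

The passage from boundedness to convergence is the usual quasi-Fejér argument, as in [3].

**Lemma 4.** If $\bar z$ is bounded, then switching occurs only finitely often, all $r_i(k)$ converge to one point of $X$, and $q_i(k),y_i(k)\to0$.

**Proof.** All $\bar z(k)$ and $w_i(k)$ lie in an open ball on which every $f_i$ is $G$-Lipschitz for some $G$. Switching stops once $\tau_k\ge G$. By (6) and (7), $e_k\to0$ and $\sum\alpha_ke_k<\infty$.

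For $x\in X$ we have $\langle g_i,\bar z(k+1)-x\rangle\ge f_i(\bar z(k+1))-f_i(x)-2Ge_k$. So, for large $k$,
$$\|\bar z(k+1)-x\|^2\le\|\bar z(k)-x\|^2-2\kappa\alpha_k[f(\bar z(k+1))-f(x)]+4TG\alpha_ke_k.$$
Hence $\|\bar z(k)-x\|$ converges for every $x\in X$, and $\sum\alpha_k[f(\bar z(k+1))-\min f]<\infty$. Since $\sum\alpha_k=\infty$, a subsequence of $\bar z$ converges to a point of $X$. The whole sequence then converges to that point. Lemma 1 and $q_i=x_i-r_i$ finish the proof. ∎

**Theorem 1.** Algorithm (3) solves every problem (2) if
$$\limsup_{k\to\infty}\frac{\rho_k}{S_k}>0.\tag{11}$$
If all $f_i$ are bounded below, it suffices that $\rho_k\not\equiv0$.

**Proof.** Lemma 2 and (11) give $\limsup R_k/S_k=\infty$. By Lemma 3(a), the hypothesis of Lemma 3(b) holds for some $l$. The second statement uses Lemma 3(c) instead. In both cases Lemma 4 applies. ∎

**Remark 3.** We have not used [1, Lemma 2], whose proof treats a combination with negative coefficients $-b_{ij}$ as a convex combination. Its conclusion does follow from (8). If each $f_i$ has a nonempty bounded set of minimizers, then $f_i$ is coercive, and
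$$\langle g_i,p_{k+1}\rangle\ge f_i(w_i)-\max_{\|x-x^*\|\le\Delta}f_i(x)\ge0$$
whenever $\|p_{k+1}\|$ is large. At such steps $V(k+1)\le V(k)$, so $\bar z$ is bounded.

**Theorem 2.** Suppose all $f_i$ have Lipschitz gradients. Then Algorithm (3) solves (2) if
$$\limsup_{k\to\infty}\frac{(1+\rho_k)\tau_k}{S_k}=\infty\qquad\text{or}\qquad\liminf_{k\to\infty}\frac{\rho_k^2}{S_k}>0.$$

**Proof.** By Lemma 2, $R_k$ is eventually at least a positive constant times $(1+\rho_k)\tau_k$. The first case therefore follows as in Theorem 1.

In the second case, suppose that $\bar z$ is unbounded. Translate so that $x^*=0$, and let $\Lambda>0$ be a common Lipschitz constant of the gradients. Put $h_i=f_i-f_i(0)-\langle c_i,\cdot\rangle\ge0$ and $v_i=g_i-c_i$. By [17, Theorem 2.1.5], $\langle v_i,w_i\rangle\ge h_i(w_i)+\|v_i\|^2/(2\Lambda)$. Hence
$$\langle v_i,p_{k+1}\rangle\ge h_i(w_i)+\frac{\|v_i\|^2}{4\Lambda}-\Lambda\Delta^2.\tag{12}$$
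For large $k$ and $i\in J_k$ we have $\|v_i\|\ge\|g_i\|/2$, so
$$\lambda_i\|v_i\|^2\ge\frac{\rho_k^2}{4\lambda_i}\ge\frac{\rho_k^2}4.\tag{13}$$
Let $j_k=1$ if $J_k\neq\emptyset$, and $j_k=0$ otherwise. By (8) and (12),
$$V(k+1)-V(k)\le2\kappa\alpha_k\Big[n\Lambda\Delta^2+cj_k\|p_{k+1}\|-\sum_i\lambda_i\Big(h_i(w_i)+\frac{\|v_i\|^2}{4\Lambda}\Big)\Big].\tag{14}$$

*Step 1: times after which switching is frequent.* By Lemma 3(b), there is $\varepsilon>0$ with $\|p_k\|\ge2\varepsilon S_k$ for all large $k$. Thus $\|p_k\|-\varepsilon S_k\to\infty$. As in the rising sun lemma, infinitely many indices $l$ minimize this sequence over $[l,\infty)$. From now on $l$ denotes a large index of this kind, so
$$\|p_m\|-\|p_l\|\ge\varepsilon(S_m-S_l)\qquad(m\ge l).$$
Dividing (14) by $\|p_{k+1}\|+\|p_k\|$ gives $\|p_{k+1}\|-\|p_k\|\le\alpha_k(\varepsilon/2+2\kappa cj_k)$ for large $k$. With $\vartheta=\varepsilon/(4\kappa(1+c))$, we obtain
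$$\sum_{k=l}^{m-1}\alpha_kj_k\ge\vartheta(S_m-S_l)\qquad(m\ge l).\tag{15}$$

*Step 2: a limiting direction.* Since $V(l+1)>V(l)$, the sum over $i$ in (14) is $O(S_l)$ at $k=l$. By (13) and the hypothesis, the $\lambda_i$ at these times are bounded away from zero. Hence $h_i(w_i(l))=O(S_l)$.

By Lemma 3(a), we may pass to a subsequence with $p_l/S_l\to\zeta$. Put $A_i=\sup_{t>0}h_i(t\zeta)/t$. The quotient $h_i(t\zeta')/t$ is continuous in $\zeta'$ and nondecreasing in $t$, so
$$\liminf_{t\to\infty,\ \zeta'\to\zeta}\frac{h_i(t\zeta')}t\ge A_i.\tag{16}$$
Taking $t=S_l$ and $t\zeta'=w_i(l)$ shows that $A_i<\infty$. Also, every gradient $v=\nabla h_i(w)$ satisfies $\langle v,\zeta\rangle\le A_i$, because $h_i(t\zeta)\ge h_i(w)+\langle v,t\zeta-w\rangle$ for all $t$.

*Step 3: contradiction.* Choose $\varepsilon_1>0$ with $\vartheta\rho_l^2/(16\Lambda)\ge2n\varepsilon_1S_l$ for large $l$. Put $U(k)=\|p_k-S_l\zeta\|^2$. By (12) and (16), there is $\varepsilon_2>0$ such that, for large $l$ and every $k\ge l$ with $U(k)\le\varepsilon_2^2S_l^2$,
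$$\begin{aligned}\langle g_i,p_{k+1}-S_l\zeta\rangle&\ge\frac{\|v_i\|^2}{4\Lambda}+h_i(w_i)-S_lA_i-\Lambda\Delta^2-c(\varepsilon_2S_l+TH)\\&\ge\frac{\|v_i\|^2}{4\Lambda}-\varepsilon_1S_l.\end{aligned}$$
For such $k$, (5) and (13) give
$$U(k+1)\le U(k)-2\kappa\alpha_k\Big(\frac{j_k\rho_l^2}{16\Lambda}-n\varepsilon_1S_l\Big).$$
Fix a large $l$ with $U(l)\le\varepsilon_2^2S_l^2$. By (15) and induction on $m$,
$$U(m)\le U(l)-2T\varepsilon_1S_l(S_m-S_l)\qquad(m\ge l).$$
The right side tends to $-\infty$, which is impossible. So $\bar z$ is bounded, and Lemma 4 applies. ∎

## 5. Divergence Analysis

We now show that the above conditions are sharp. Objective functions that are not specified are zero, and $\xi$ denotes the first coordinate. Fix a $C^\infty$ convex function $\chi:\mathbf R\to\mathbf R$ that vanishes on $(-\infty,0]$ and has $\chi'>0$ on $(0,\infty)$. Part (a) below uses the familiar device of a regularized maximum.

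**Lemma 5.** Let $z_k\in\mathbf R^s$ satisfy $\|z_k\|\to\infty$, and let $P=\{z_k:k\ge0\}$.

(a) Let $h:\mathbf R^s\to\mathbf R$ be $1$-strongly convex, and choose $v_p\in\partial h(p)$ for $p\in P$. There is a $C^\infty$ convex function $\tilde h$ with $\nabla\tilde h(p)=v_p$ for all $p\in P$.

(b) If $0\notin P$, there is a nonnegative, radial, strongly convex $C^\infty$ function $\psi$ with $\|\nabla\psi(z_k)\|>\tau_k$ for all $k$.

**Proof.** (a) Put
$$\ell_p(x)=h(p)+\langle v_p,x-p\rangle,\qquad\varepsilon_p=\tfrac14\min\{1,\operatorname{dist}(p,P\setminus\{p\})^2\}>0.$$
Since $\ell_p(x)\le h(x)-\frac12\|x-p\|^2$, the sum
$$\Psi(x,t)=\sum_{p\in P}\chi\Big(1+\frac{\ell_p(x)-t}{\varepsilon_p}\Big)$$
is locally finite. It is therefore smooth and jointly convex. For fixed $x$ it decreases from $\infty$ to $0$, with $\partial_t\Psi<0$ wherever $\Psi>0$. So $\Psi(x,t)=\chi(1)$ defines a smooth function $t=\tilde h(x)$, whose epigraph $\{\Psi\le\chi(1)\}$ is convex.

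For $p'\ne p$ we have $\ell_{p'}(p)\le\ell_p(p)-2\varepsilon_{p'}$. Hence all terms with $p'\ne p$ vanish near $(p,\ell_p(p))$, and $\tilde h=\ell_p$ near $p$.

(b) Take the locally finite sum $\psi(x)=\|x\|^2+\sum_k\mu_k\chi(2\|x\|^2-\|z_k\|^2)$, with each $\mu_k>0$ large enough. ∎

**Theorem 3.** Let $s\ge2$. Algorithm (3) solves every problem (2) if and only if (11) holds. If (11) fails, then for every initial state there are a linear function $f_1$ and a strongly convex $C^\infty$ function $f_2$ such that
$$\liminf_{k\to\infty}\frac{\|r_i(k)\|}{S_k}>0\qquad\text{for all }i.$$

**Proof.** Sufficiency is Theorem 1, so suppose $\rho_k/S_k\to0$. Agent 1 will push steadily along the first axis. Agent 2 will have a long gradient almost orthogonal to that axis, so that its shortened gradient resists too weakly.

Write $x=(\xi,\eta)\in\mathbf R\times\mathbf R^{s-1}$ and $\bar z=(\bar\xi,\bar\eta)$. Let $f_1=-\tau_0\xi$, so agent 1 never switches. Define
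$$\xi_k=\bar\xi(0)-\Delta+\tfrac12\kappa\tau_0S_k,\qquad K_k=\|\bar z(0)\|+kTH+\Delta,\qquad\theta_k=\frac{\tau_0}{4(1+\rho_k)}.$$
The sequence $\theta_k$ is nonincreasing, and $\theta_k\xi_k\to\infty$ because $\rho_k/S_k\to0$. Choose $\mu_k>\tau_k$ recursively so that
$$\theta_k\mu_k\ge2K_k+\sum_{m<k}\theta_m\mu_m,$$
and put
$$F(x)=\|x\|^2+\sum_{m\ge0}\mu_m\max\{0,\ \|\eta\|+\theta_m(\xi-\xi_m)+1\}.$$
Since $\theta_m\xi_m\to\infty$, the sum is locally finite. Thus $F$ is finite and $2$-strongly convex.

Let $A(x)$ be the set of indices whose term is positive at $x$. Let $\nu(\eta)=\eta/\|\eta\|$, with $\nu(0)$ any fixed unit vector. Then
$$g(x)=2x+\sum_{m\in A(x)}\mu_m\,(\theta_m,\nu(\eta))\in\partial F(x).$$
Suppose $\xi\ge\xi_k$ and $\|x\|\le K_k$. Then $k\in A(x)$, and the $\eta$-component shows that
$$\|g(x)\|\ge\sum_{m\in A(x)}\mu_m\ge\mu_k>\tau_k.$$
The first component of $g(x)$ has modulus at most
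$$2K_k+\sum_{m<k}\theta_m\mu_m+\theta_k\sum_{m\in A(x)}\mu_m\le2\theta_k\|g(x)\|.$$

Run the algorithm with $f_2=F$ and the selection $g$. We claim that $\bar\xi(k)\ge\bar\xi(0)+\frac12\kappa\tau_0S_k$ for all $k$. If this holds at time $k$, then by Lemma 1 the point $w_2(k)$ satisfies $\xi\ge\xi_k$ and $\|x\|\le K_k$. So agent 2 switches, and the first component of $d_2(k)$ is at most $2\theta_k\rho_k\le\tau_0/2$. By (5), the claim holds at time $k+1$.

In particular $\|w_2(k)\|\to\infty$. Apply Lemma 5(a) with $z_k=w_2(k)$, $h=F-\frac12\|\cdot\|^2$ and $v_p=g(p)-p$. The smooth strongly convex function $f_2=\tilde h+\frac12\|\cdot\|^2$ generates the same trajectory, and $f_1+f_2$ has a minimizer. Since $r_i-\bar z$ is bounded, the proof is complete. ∎

**Theorem 4.** In each of the following cases there is a problem (2) for which $\|r_i(k)\|\to\infty$ for all $i$.

(a) If $\rho_k\equiv0$, this can be achieved from any given initial state with nonnegative $C^\infty$ functions.

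(b) If $\rho_k\equiv0$ and $\tau_k=O(S_k)$, it can be achieved from any given initial state with one linear function and one convex quadratic function.

(c) If $n\ge3$, $s\ge2$ and $\sum_k\alpha_k\tau_k^2/(1+S_k)^2<\infty$, it can be achieved with Lipschitz gradients, simultaneously for all initial states in any given bounded set.

**Proof.** By Lemma 1, it suffices to make $\bar\xi(k)\to\infty$.

(a) First run the algorithm with $f_1=\tau_0\log(1+e^{-\xi})$ alone. No agent switches, and $\bar\xi$ increases. If it were bounded, each increment would be at least a fixed positive multiple of $\alpha_k$, contrary to $\sum\alpha_k=\infty$. So $\bar\xi(k)\to\infty$.

Choose a point $x^\circ$ different from all $w_2(k)$, and apply Lemma 5(b) to $z_k=w_2(k)-x^\circ$. With $f_2=\psi(\cdot-x^\circ)$, the team problem has a solution. Agent 2 discards every gradient, so the trajectory is unchanged.

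(b) Take $f_1=-\tau_0\xi$ and $f_2=\frac\mu2(\xi-\bar\xi(0)+\Delta+1)^2$, where $\mu(1+\kappa\tau_0S_k)>\tau_k$ for all $k$. By (5), (6) and induction, agent 2 discards every gradient and $\bar\xi(k)=\bar\xi(0)+\kappa\tau_0S_k$.

(c) The functions will depend only on the first two coordinates $(\xi,\eta)$. Put $\sigma=\tau_0/2$ and $t_k=t_0+\frac12\kappa\sigma S_k$. For $v\ge0$ define
$$\phi(v)=\sigma+\sum_{j\ge0}16\tau_j\Big(\frac1{t_j}-\frac1{t_{j+1}}\Big)\min\{v,16\tau_j\}.$$
The sum is at most $128\kappa\sigma\sum_j\alpha_j\tau_j^2/t_j^2$. By dominated convergence, we can fix $t_0>0$ so large that $\sigma\le\phi\le2\sigma$. The function $\phi$ is continuous and concave, and its right derivative satisfies $\phi_+'(v)\ge16\tau_k/t_k$ for $v<16\tau_k$.

Let $K=\{(u,v):v\ge0,\ 0\le u\le\phi(v)\}$ and
$$h(x)=\max_{g\in K}\{\langle g,x\rangle-\tfrac12\|g\|^2\}.$$
Then $h$ is convex, and $\nabla h$ is the projection onto $K$, which is $1$-Lipschitz. We claim that
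$$\xi\ge t_k+2\sigma,\ \ \eta\ge0\quad\Longrightarrow\quad\nabla h(\xi,\eta)\in[0,2\sigma]\times[16\tau_k,\infty).\tag{17}$$
Indeed, the projection is $(\phi(v),v)$, where $v\ge0$ minimizes $(\xi-\phi(v))^2+(\eta-v)^2$. The right derivative at the minimizer is nonnegative, so $v\ge\eta+(\xi-\phi(v))\phi_+'(v)$. This is incompatible with $v<16\tau_k$.

Take $\Delta$ valid for the given set of initial states. Let $W_0\ge\Delta+1$ bound $\|\bar z(0)\|$ on that set, and put $W=W_0+\Delta$. Define
$$\begin{aligned}f_1&=\sigma\big(\sqrt{1+\eta^2}-\xi\big),\\ f_2&=h(\xi+W+t_0+2\sigma,\ W+\eta),\\ f_3&=h(\xi+W+t_0+2\sigma,\ W-\eta).\end{aligned}$$
Since $(0,0),(\sigma,0)\in K$, we have $h\ge\max\{0,\sigma\xi-\sigma^2/2\}$. Thus $f-\sigma(|\xi|+|\eta|)$ is bounded below, and $X\ne\emptyset$. Agent 1 never switches.

We prove by induction that $\bar\xi(k)\ge-W_0+\frac12\kappa\sigma S_k$ and $|\bar\eta(k)|\le W_0$. If both hold at time $k$, then (17) shows that agents 2 and 3 switch. The first components of $d_2$ and $d_3$ lie in $[0,\sigma/8]$, which gives the first inequality at time $k+1$. Their second components have opposite signs and moduli in $[\rho_k-\sigma/8,\rho_k]$, so their sum has modulus at most $\sigma/8$.

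If $\bar\eta(k+1)>W_0$, then by (6) the second coordinate of $w_1(k)$ exceeds $1$. The second component of $d_1$ then exceeds $\sigma/2$, so $\bar\eta(k+1)<\bar\eta(k)\le W_0$, a contradiction. The case $\bar\eta(k+1)<-W_0$ is symmetric. ∎

**Corollary 1.** Let $s\ge2$, $\alpha_k=(k+1)^{-a}$ with $1/2<a\le1$, and $\rho_k=\tau_k=(k+1)^b$ with $b>0$. Algorithm (3) solves every problem (2) on every network satisfying Assumption 1 if and only if
$$1-a\le b\le a.$$

**Proof.** For $b\le a$, Assumption 3 holds. Theorem 3 then gives the claim, since $S_k$ has order $k^{1-a}$, or $\log k$ when $a=1$.

For $b>a$, take a complete graph with small equal weights, $b_{ij}=1/n$ and small $\epsilon$. Give all agents the same initial state and the same smooth objective. Then $w_i(k)=\bar z(k)$ and $\bar z(k+1)=\bar z(k)-T\alpha_kd_1(k)$.

Put $\ell_k=T(k+1)^{b-a}$, $v_0=\ell_0/2$ and $v_{k+1}=\ell_k-v_k$. Then $v_1=v_0>0$, and $v_{k+2}-v_k=\ell_{k+1}-\ell_k$ is positive and of order $k^{b-a-1}$. So $0<v_k\to\infty$. For a unit vector $e$, apply Lemma 5(b) to $z_k=(-1)^kv_ke$ and take all $f_i=\psi$. Starting from $\bar z(0)=z_0$, we get $\bar z(k)=z_k$ for all $k$. Since $w_i(k)=z_k$ is unbounded, the positions and velocities cannot all converge: their convergence would bound $x_i$, and hence $y_i$ by (4). ∎

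**Remark 4.** Take $\alpha_k=(k+1)^{-a}$ with $1/2<a\le1$, and the threshold $\tau_k=\alpha_k^{-1/4}$ of [1]. Theorems 1–4 and Remark 3 determine exactly when every problem of a given class is solved, on all admissible networks and in all dimensions.

| Private objective functions | Discarding, $\rho_k=0$ | Clipping, $\rho_k=\tau_k$ |
|---|---|---|
| Nonempty bounded sets of minimizers | every $a$ | every $a$ |
| Bounded below | no $a$ | every $a$ |
| Lipschitz gradients | $a>4/5$ | $a\ge2/3$ |
| Arbitrary convex | no $a$ | $a\ge4/5$ |

**Remark 5.** The analysis of $\bar z$ in Theorems 1–4 uses the network only through (5)–(7). These relations also hold for the first-order algorithm of [2] with geometrically mixing doubly stochastic weights. They hold as well for centralized gradient descent in which each summand's gradient is shortened separately. The same thresholds therefore apply to those methods.

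## 6. Conclusions

This paper determined how much of a long private gradient an agent must keep. In dimension at least two, and with bounded steps, all solvable convex problems are solved exactly when the retained length is not $o(S_k)$. Any fixed positive length suffices for objectives that are bounded below, while length zero fails for that class under every threshold schedule. For Lipschitz gradients, the criterion is exact for discarding and for power-law clipping levels satisfying Assumption 3. A gap remains between Theorem 2 and Theorem 4(c) for other schedules, such as clipping levels of order $\sqrt{S_k/\log S_k}$.
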